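\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Late-Stage Regret of Queueing Bandits: A Proof Without Busy Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scheduler assigns $K$ servers to queues and must learn the service probabilities as it goes. Its queue-regret is the expected excess of its queue over that of a genie who knows these probabilities. Krishnasamy, Sen, Johari and Shakkottai proved that two algorithms with forced exploration, Q-UCB and Q-ThS, have queue-regret $O(K\log^3 t/(\epsilon^2 t))$ at all sufficiently late times $t$, where $\epsilon$ is the spare capacity of the queue. Their proof alternates between bounds on queue-lengths and bounds on busy periods.

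We give a short proof that needs neither kind of bound. Once the best servers have been identified, exploration can at worst lower the service probability slightly. Up to negligible terms, the regret is then at most the difference between the means of two geometric distributions. This recovers the theorem in full, for both algorithms and for multiple queues, and sharpens the bound to $2K\log^2 t/(\epsilon^2 t)$ under fewer hypotheses.
\end{abstract}

\section{Introduction}

In a multi-armed bandit, a reward that is missed is lost for good, so regret accumulates. In a queue, a missed service only delays a job, and spare capacity eventually absorbs the delay. \citet{KSJS} made this contrast precise with the \emph{queueing bandit}, in which the arms are servers with unknown service probabilities. Performance is measured by the \emph{queue-regret}
\[
\bm{\Psi}(t):=\EE\left[\bm{Q}(t)-\bm{Q}^*(t)\right],
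\]
where $\bm Q$ and $\bm Q^*$ are the queue-length vectors of the learner and of a genie that always uses the best servers.

Their main theorem (Theorem~5 of that paper) says that, in the \emph{late stage}, the algorithms Q-UCB and Q-ThS drive queue-regret to zero at rate $\mathrm{poly}(\log t)/t$. The proof charges the regret to the scheduling errors made in the current busy period. The length of that period depends on those same errors, and the circle is broken by bootstrapping. A crude bound on the queue-length gives a crude bound on the busy period, which gives a better bound on the queue-length, which gives a better bound on the busy period. The argument takes eight lemmas, six of them for the queue.

In this paper we use the fact that queue-regret is a difference of two expectations, each of which can be handled on its own. The genie's mean queue-length is explicit. The learner's is at most that of a slightly slower queue, up to negligible terms, and this mean is explicit too.

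\subsection{Contributions}

\begin{description}
\item[A direct proof:] The proof consists of two lemmas. Lemma~\ref{lem:learn} says that exploitation makes no errors after an initial period. It is a streamlined form of the corresponding step in \citet{KSJS}. Lemma~\ref{lem:queue} replaces all of their queueing analysis by one comparison of random walks. The outside ingredients are Hoeffding's and Chernoff's inequalities, the gambler's ruin formula, and the law of uniform order statistics.

\item[A sharper bound:] The comparison gives $\Psi_u(t)\le 2K\log^2t/(\epsilon_u^2t)$ for queue $u$ (Theorem~\ref{thm:main}). This is smaller than the original bound by a factor of at least $72\log t$, and it holds at every time covered by the original theorem (Corollary~\ref{cor:original}).
\end{description}

\section{Related Work}

\begin{description}
\item[MAB algorithms:] Counting forced samples and then applying concentration is the standard way to analyze $\epsilon$-greedy exploration \citep{ACF}. The passage from Beta to binomial tails comes from the analysis of Thompson sampling by \citet{AG} and \citet{KKM}. Both ideas are used in \citet[Lemma~11]{KSJS}, and we claim no novelty for them.

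\item[Bandits for queues:] The model, the algorithms and the theorem are due to \citet{KSJS}; a preliminary version is \citet{KSJS16}. We know of no other proof of the theorem. \citet{SSM} and \citet{LK} obtain bounded cumulative queue-regret for a single queue, using different policies that explore when the queue is empty, and their analyses also go through busy periods. For jobs with contexts, \citet{BKL} and \citet{BL} obtain slower rates of decay by telescoping over the time at which the learner hands control to the genie.

\item[Comparison of queues:] Writing a queue-length as the maximum of a random walk goes back to \citet{Lindley} and \citet{Loynes}. \citet{Walton} and \citet{WX} use Lindley's recursion to turn regret bounds into queue-length bounds. Closest in spirit to Lemma~\ref{lem:queue} is the work of \citet{FLW}, who couple the learner with a nearly optimal auxiliary queue to bound the peak of the time-averaged excess queue-length. A bound that vanishes with $t$ needs a finer comparison. Our auxiliary queue is slower than the genie's by only $O(K\log^2t/t)$, and we subtract the two stationary means exactly.
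\end{description}

\section{Problem Setting}

We work in the model of \citet{KSJS}. There are $U$ queues and $K\ge U$ servers. We take $K\ge2$, since otherwise there is no choice to make and the regret is zero. A queue--server pair $(u,k)$ is called a \emph{link}.

In slot $s=1,2,\dots$, queue $u$ receives $A_u(s)\sim\mathrm{Bernoulli}(\lambda_u)$ jobs, and link $(u,k)$ offers service $R_{uk}(s)\sim\mathrm{Bernoulli}(\mu_{uk})$. These variables are independent of one another and of the initial state. Using past observations, the scheduler picks a matching $\bm\kappa(s)$, which gives a distinct server $\kappa_u(s)$ to each queue. It then observes $S_u(s):=R_{u\kappa_u(s)}(s)$ for each $u$, whether or not the queue is empty, and
\begin{equation}\label{eq:lindley}
Q_u(s)=\left(Q_u(s-1)+A_u(s)-S_u(s)\right)^+ .
\end{equation}
Put $\mu_u^*:=\max_k\mu_{uk}$ and $\epsilon_u:=\mu_u^*-\lambda_u$. Logarithms are natural.

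\begin{assumption}[Unique Optimal Matching]\label{a:match}
Each queue $u$ has exactly one server $k_u^*$ with service probability $\mu^*_u$, and $k_1^*,\dots,k_U^*$ are distinct.
\end{assumption}

The genie schedules this \emph{optimal matching} in every slot. The smallest gap is
$\Delta:=\min_u\min_{k\ne k_u^*}(\mu_u^*-\mu_{uk})\in(0,1]$.

\begin{assumption}[Stability]
Every $\epsilon_u$ is positive.
\end{assumption}

\begin{assumption}[Initial State]\label{a:init}
Both $\bm Q(0)$ and $\bm Q^*(0)$ have the stationary law of the genie's queues.
\end{assumption}

These three assumptions are in force throughout.

\section{The Late Stage}

\subsection{Algorithms with Forced Exploration}

Fix $K$ matchings that together contain every link, for instance the cyclic shifts of one matching. In slot $s$, both algorithms toss an independent coin $\mathsf E(s)$ with mean
\[
p(s):=\min\left\{1,\ 3K\log^2 s/s\right\}.
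\]
If $\mathsf E(s)=1$, they \emph{explore} by scheduling one of the $K$ fixed matchings uniformly at random.

If $\mathsf E(s)=0$, they \emph{exploit}. A link that has shown $X$ successes in $r$ earlier uses receives the \emph{index}
\[
\text{Q-UCB:}\quad \frac Xr+\frac{\log s}{\sqrt{2r}},
\qquad\qquad
\text{Q-ThS:}\quad\text{a fresh sample from }\mathrm{Beta}(X+1,\,r-X+1),
\]
where the first is $+\infty$ if $r=0$. Each queue requests a server of largest index, and a matching that grants as many requests as possible is scheduled. In particular, if every queue $u$ requests $k_u^*$, the optimal matching is scheduled.

\subsection{The Single-Queue System}

The idea is easiest to see when $U=1$, where we omit the subscript $u$.

\begin{proposition}\label{prop:single}
For a single queue, Q-UCB and Q-ThS both satisfy $\Psi(t)\le 2K\log^2t/(\epsilon^2t)$ for all sufficiently large $t$.
\end{proposition}

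\begin{proof}[Proof Outline]
A queue with arrival probability $\lambda$ and service probability $x>\lambda$ has stationary mean
\[
g(x)=\frac{\lambda(1-\lambda)}{x-\lambda}-\lambda .
\]
After about $\epsilon t/12$ slots, exploitation is error-free with high probability. So the learner does no worse than an auxiliary queue that gets no service in these first slots, gets none when the algorithm explores, and has the best server at all other times. The service of this queue is independent from slot to slot, and its probability during $(t/2,t]$ is at least $\mu^*-q$, where $q=6K\log^2t/t$. The slots before $t/2$ have an exponentially small effect at time $t$. Up to negligible terms, therefore,
\[
\Psi(t)\le g(\mu^*-q)-g(\mu^*)=\frac{\lambda(1-\lambda)\,q}{\epsilon(\epsilon-q)} .
\]
The proposition is a special case of Theorem~\ref{thm:main}, which is proved in Section~\ref{sec:proofs}.
\end{proof}

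\subsection{The Multi-Queue Network}

\begin{theorem}\label{thm:main}
Under Q-UCB or Q-ThS, every queue $u$ satisfies
\[
\Psi_u(t)\le\frac{2K\log^2t}{\epsilon_u^2\,t}
\]
at every time $t\ge2$ such that
\begin{equation}\label{eq:hyp}
\epsilon_u^2\,t\ge48\log t
\qquad\text{and}\qquad
\log^3\left(\frac{\epsilon_u t}{12K}\right)\ge\frac{4\log^2t}{\Delta^2}.
\end{equation}
\end{theorem}

\begin{remark}
For these two algorithms the order $\log^2t/t$ cannot be improved. The one-slot lower bound of \citet[Lemma~21]{KSJS}, applied to the exploration step, gives $\Psi_u(t)\ge3\lambda_u\Delta(K-1)\log^2t/t$ whenever $p(t)<1$. We do not use this fact.
\end{remark}

The original theorem follows at once.

\begin{corollary}[Theorem 5 of \citealp{KSJS}]\label{cor:original}
Fix $\beta>1$ and a queue $u$, and let
\[
w_\beta(t)=t^{1-1/\beta},\qquad
v_u'(t)=\frac{6K}{\epsilon_u}\,w_\beta(t),\qquad
v_u(t)=\frac{24}{\epsilon_u^2}\log t+\frac{60K}{\epsilon_u}\,\frac{v_u'(t)\log^2t}{t}.
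\]
If $t\ge\exp\left(\frac{4}{\Delta^2(1-1/\beta)^3}\right)$ and $v_u(t)+v_u'(t)\le t/2$, then under Q-UCB or Q-ThS
\[
\Psi_u(t)\le 6K\,\frac{v_u(t)\log^2t}{t}+\frac{24.004+UK}{6t^2}.
\]
\end{corollary}

\begin{remark}
The original statement also requires that $w_\beta(t)/\log t\ge2/\epsilon_u$, and that $t$ exceed a constant $\tau_1$ for Q-UCB or $\tau_2$ for Q-ThS. We do not need to assume either.
\end{remark}

\begin{remark}
The original proof has every link well sampled by time $w_\beta(t)$. This is impossible when $K>w_\beta(t)$, a case the hypotheses allow: take $\beta=3/2$, $K\approx\sqrt t$ and $t$ large. The initial period in Lemma~\ref{lem:learn} carries an extra factor of $K$, so our proof covers this case too.
\end{remark}

\section{Discussion and Conclusion}

The comparison works because the exploration coins are independent of the arrivals and services. Those coins account for nearly all late errors, so they can be absorbed into the service probability. The remaining errors may depend on the past in any way, because each adds at most one job to the queue and we simply count them.

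Our subject has been the upper bound. We have not revisited the lower bounds of \citet{KSJS}, or the extensions to other distributions and initial states that they indicate in remarks. Without forced exploration, the late errors are no longer driven by independent coins, and an analysis of plain UCB or Thompson sampling would need a further idea.

\section{Proof of Regret Upper Bound}\label{sec:proofs}

We use two standard inequalities. If $Z$ is a sum of $m$ independent variables, each confined to an interval of length one, then \citep{Hoeffding}
\begin{equation}\label{eq:hoeffding}
\EE\, e^{\theta(Z-\EE Z)}\le e^{m\theta^2/8}\quad(\theta\in\mathbb R),
\qquad
\PP\left[Z-\EE Z\ge y\right]\le e^{-2y^2/m}\quad(y\ge0).
\end{equation}
If $Z$ is a sum of independent Bernoulli variables, Chernoff's bound states that
\begin{equation}\label{eq:chernoff}
\PP\left[Z\le(1-\delta)\EE Z\right]\le e^{-\delta^2\EE Z/2}\quad(0<\delta<1).
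\end{equation}
Throughout, $L:=\log t$. Note that $3\log^2x/x$ is the derivative of $\log^3x$, and that for $x\ge50$ it is decreasing and less than $1$.

\subsection{Errors in Exploitation}

\begin{lemma}\label{lem:learn}
Suppose that $L\ge11$ and $\log^3w\ge4L^2/\Delta^2$, and let $n=K\lfloor w\rfloor$. With probability at least $1-2UK/t^3$, Q-UCB (resp., Q-ThS) schedules the optimal matching in every slot of $(n,t]$ in which it exploits.
\end{lemma}

\begin{proof}
\emph{Every link is sampled often.} Let $Z$ count the slots $s\le n$ in which exploration selects a given link. It is a sum of independent Bernoulli variables with means at least $p(s)/K$. Cut these slots into blocks of length $K$. A slot $s$ in block $i$ satisfies $i\le s\le iK$, so $p(s)\ge3\log^2i/i$ when $i\ge50$. Since $\log^350<60\le L^2/2$,
\[
\EE Z\ \ge\ \sum_{i=50}^{\lfloor w\rfloor}\frac{3\log^2i}{i}\ \ge\ \log^3w-\log^350\ \ge\ \frac{7L^2}{2\Delta^2}.
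\]
Put $r_0:=2L^2/\Delta^2$. By \eqref{eq:chernoff} with $\delta=3/7$, we have $\PP[Z<r_0]\le e^{-9L^2/28}\le t^{-3}$. So, outside an event of probability at most $UK/t^3$, every link has been used at least $r_0$ times by slot $n$.

\emph{Well-sampled links are ranked correctly.} Generate the observations of each link in advance as an i.i.d.\ sequence, whose $r$th term is revealed on the $r$th use. This leaves the law of the schedule unchanged. For $r_0\le r\le t$ and $n<s\le t$, let $I_{uk}(r,s)$ be the index of link $(u,k)$ in slot $s$ computed from its first $r$ terms. For Q-ThS, we draw one Beta sample for each pair $(r,s)$, and the algorithm reads the one it needs. We will choose thresholds $c_u$ such that
\begin{equation}\label{eq:sep}
\PP\left[I_{uk_u^*}(r,s)\le c_u\right]\le t^{-5},
\qquad
\PP\left[I_{uk}(r,s)\ge c_u\right]\le t^{-5}\quad(k\ne k_u^*).
\end{equation}
There are at most $UKt^2$ such events. If none occurs and every link has been used at least $r_0$ times by slot $n$, then each queue $u$ requests $k_u^*$ in every exploit slot of $(n,t]$. The lemma therefore follows from \eqref{eq:sep} by a union bound.

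For Q-UCB, take $c_u=\mu_u^*$. By \eqref{eq:hoeffding}, the first probability in \eqref{eq:sep} is at most $e^{-\log^2s}$. As $s>w$, we have $\log^2s\ge(2L)^{4/3}\ge5L$. In the second event the bonus $\log s/\sqrt{2r}$ is at most $\Delta/2$, so the empirical mean must exceed $\mu_{uk}$ by at least $\Delta/2$. This has probability at most $e^{-r\Delta^2/2}\le e^{-L^2}\le t^{-5}$.

For Q-ThS, take $c_u=\mu_u^*-\Delta/2\in(0,1)$. Let $k\neq k_u^*$, and let $X\sim\mathrm{Bin}(r,\mu_{uk})$ be the number of successes. The index is distributed as the $(X+1)$th smallest of $r+1$ independent uniform variables on $[0,1]$, drawn independently of $X$. It is at least $c_u$ exactly when $Y\le X$, where $Y\sim\mathrm{Bin}(r+1,c_u)$ counts the uniforms below $c_u$. Since $c_u\ge\mu_{uk}+\Delta/2$, we have $\EE[Y-X]\ge(r+1)\Delta/2$. Applying \eqref{eq:hoeffding} to the $2r+1$ terms of $X-Y$ gives
\[
\PP[Y\le X]\le e^{-(r+1)\Delta^2/4}\le e^{-L^2/2}\le t^{-5}.
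\]
The bound for $k_u^*$ is the same calculation with successes and failures exchanged.
\end{proof}

\subsection{Comparison with a Slower Queue}

The next lemma holds for any scheduling policy. The variables $F(s)$ mark slots whose service we give up.

\begin{lemma}\label{lem:queue}
Fix a queue $u$ and a time $t$. Let $F(1),\dots,F(t)$ be independent Bernoulli variables, jointly independent of the initial state and of all the $A_u(s)$ and $R_{uk}(s)$. Suppose that
\[
\EE F(s)\le q<\epsilon_u\quad\text{for }t/2<s\le t,
\qquad\text{and}\qquad
\sum_{s=1}^t\EE F(s)\le\frac{\epsilon_ut}{6}.
\]
Let $N$ be the number of slots $s\in[1,t]$ with $F(s)=0$ and $\kappa_u(s)\ne k_u^*$. Then
\[
\Psi_u(t)\le\frac{q}{4\epsilon_u(\epsilon_u-q)}+\frac{4}{\epsilon_u^3}\,e^{-\epsilon_u^2t/6}+\EE N .
\]
\end{lemma}

\begin{proof}
Drop the subscript $u$, and write $\mu=\mu_u^*$ and $R(s)=R_{uk_u^*}(s)$.

For $x\in(\lambda,1]$, consider the random walk from $0$ whose steps are a $\mathrm{Bernoulli}(\lambda)$ variable minus an independent $\mathrm{Bernoulli}(x)$ variable. By the gambler's ruin formula, its supremum $M_x$ satisfies $\PP[M_x\ge i]=\rho^i$ for $i\geq1$, where $\rho=\frac{\lambda(1-x)}{x(1-\lambda)}$. Hence
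\[
\EE M_x=\frac{\rho}{1-\rho}=\frac{\lambda(1-\lambda)}{x-\lambda}-\lambda=g(x).
\]
By detailed balance, the same geometric law is stationary for \eqref{eq:lindley} with service probability $x$. Assumption~\ref{a:init} therefore gives $\EE Q^*(t)=g(\mu)$. It also lets us extend the i.i.d.\ sequences $A$ and $R$ to times $s\le0$ and take $Q(0)=\sup_{j\ge0}\sum_{-j<s\le0}(A(s)-R(s))$. Set $S(s)=R(s)$ and $F(s)=0$ for $s\le0$. Unrolling \eqref{eq:lindley} gives
\[
Q(t)=\sup_{j\ge0}\ \sum_{t-j<s\le t}\left(A(s)-S(s)\right).
\]
The inequality $S(s)\ge R(s)(1-F(s))$ holds outside the $N$ exceptional slots, and in those it fails by at most one. So, with
\[
W_j:=\sum_{t-j<s\le t}\left(A(s)-R(s)(1-F(s))\right),\qquad W_0=0,
\]
we have
\begin{equation}\label{eq:split}
Q(t)\ \le\ N+\sup_{j\ge0}W_j\ \le\ N+\max_{0\le j\le t/2}W_j+\sum_{j>t/2}W_j^+ .
\end{equation}
All the variables $A(s)$ and $R(s)(1-F(s))$ are independent Bernoulli variables, and the latter has mean at least $\mu-\EE F(s)$.

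For $j\le t/2$, the sum $W_j$ involves only slots $s>t/2$, where this mean is at least $\mu-q$. Thinning the services to have mean exactly $\mu-q$ can only increase each $W_j$. The maximum in \eqref{eq:split} therefore has expectation at most $\EE M_{\mu-q}=g(\mu-q)$, and
\[
g(\mu-q)-g(\mu)=\frac{\lambda(1-\lambda)\,q}{\epsilon(\epsilon-q)}\le\frac{q}{4\epsilon(\epsilon-q)} .
\]

For $j>t/2$, we have $\EE W_j\le-\epsilon j+\epsilon t/6\le-2\epsilon j/3$. Applying \eqref{eq:hoeffding} to the $2j$ terms of $W_j$ gives $\EE\, e^{\epsilon W_j}\le e^{-2\epsilon^2j/3+\epsilon^2j/4}\le e^{-\epsilon^2j/3}$. Since $y^+\le e^{\epsilon y}/\epsilon$, and $(1-e^{-c})^{-1}\le1+1/c$ for $c>0$,
\[
\sum_{j>t/2}\EE W_j^+\ \le\ \frac1\epsilon\cdot\frac{e^{-\epsilon^2t/6}}{1-e^{-\epsilon^2/3}}\ \le\ \frac4{\epsilon^3}\,e^{-\epsilon^2t/6}.
\]
Now take expectations in \eqref{eq:split} and subtract $g(\mu)$.
\end{proof}

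\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\epsilon=\epsilon_u$, $w=\epsilon t/(12K)$ and $n=K\lfloor w\rfloor$. As $w\le t/24$, the second condition in \eqref{eq:hyp} gives $(L-\log24)^3/L^2\ge4$. The left side is increasing for $L>\log24$ and is less than $4$ at $L=11$. Hence $L\ge11$, and Lemma~\ref{lem:learn} applies. Moreover, $\log w\ge(2L)^{2/3}\ge3\log L$, the last inequality being valid for all $L\ge11$. Thus $w\ge L^3$.

Set $F(s)=1$ for $s\le n$ and $F(s)=\mathsf E(s)$ for $n<s\le t$. Since $n\le t/12$, for $t/2<s\le t$ we have
\[
\EE F(s)\le q:=\frac{6KL^2}{t}=\frac{\epsilon L^2}{2w}\le\frac{\epsilon}{22}.
\]
Also
\[
\sum_{s=1}^t\EE F(s)\le n+\int_n^t\frac{3K\log^2x}{x}\,dx\le Kw+KL^3\le2Kw=\frac{\epsilon t}{6}.
\]
So Lemma~\ref{lem:queue} applies. The count $N$ is at most $t$, and it vanishes on the event of Lemma~\ref{lem:learn}, which gives $\EE N\le2UK/t^2$. Using $\epsilon^2t\ge48L$, we obtain
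\[
\Psi_u(t)\le\frac{11}{7}\cdot\frac{KL^2}{\epsilon^2t}+\frac{4}{\epsilon^3t^8}+\frac{2UK}{t^2}.
\]
Because $\epsilon^{-2}\le t$ and $2U\le2K\le t$, each of the last two terms is at most $K/t$. As $L\ge11$, their sum is at most $\frac37KL^2/(\epsilon^2t)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
From $v_u(t)\le t/2$ we get $\epsilon_u^2t\ge48L$. From $v_u'(t)\le t/2$ we get $\epsilon_ut/(12K)\ge w_\beta(t)$, and the lower bound on $t$ gives $\log^3w_\beta(t)=(1-1/\beta)^3L^3\ge4L^2/\Delta^2$. So \eqref{eq:hyp} holds, and
\[
\Psi_u(t)\le\frac{2KL^2}{\epsilon_u^2t}\le\frac{144KL^3}{\epsilon_u^2t}\le6K\,\frac{v_u(t)L^2}{t}.\qedhere
\]
\end{proof}

\end{document}
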